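\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage[authoryear]{natbib}

\def\MMD{\mathsf{MMD}}
\def\Ex{\mathsf{E}}
\def\SX{{\mathscr X}}
\def\SA{{\mathscr A}}
\def\SH{\mathcal{H}}
\def\xb{\mathbf{x}}
\def\ma{\alpha}
\def\mg{\gamma}
\def\oK{\overline{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fin}{\mbox{}~\hfill\mbox{$\lhd$}}
\newcommand{\carre}{\mbox{}~\hfill\rule{2mm}{2mm}}
\newcommand{\vsp}{\vspace{0.3cm}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}

\begin{document}

\title{A short proof of the error bounds for kernel herding,\\
greedy MMD minimisation and sequential Bayesian quadrature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{P2021} showed that the squared Maximum Mean Discrepancy (MMD) reached after $n$
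iterations of Sequential Bayesian Quadrature (SBQ), or of kernel herding or greedy MMD
minimisation with suitable step sizes, exceeds that of the best probability measure on the
candidate set by $\mathcal{O}(1/n)$ at most. We prove this result, with all its explicit
constants, by one argument common to all the methods. An identity between four points of a
Hilbert space gives a linear recurrence, whether the weights are positive or signed, and the
bounds are read off from it. Several constants are improved, and random candidate sets are
handled by taking an expectation. We also show by an example that a side claim of the same
paper, about coordinate descent, does not hold.
\end{abstract}

{\small {\bf keywords} Maximum Mean Discrepancy; quantisation; kernel herding; greedy
algorithm; sequential Bayesian quadrature; Frank-Wolfe algorithm}

\section{Introduction and motivation}

\paragraph{Background.}
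A probability measure $\mu$ is often approximated by a discrete measure whose support is built
one point at a time from a finite list of candidates, so as to make an MMD small. The usual
constructions are Kernel Herding (KH) \citep{CWS2010,BLO2012}, Greedy MMD minimisation (GM)
\citep{TGRO2021} and SBQ \citep{HD2012}. The main result of \citet{P2021}, summarised in
Table~1 and detailed in Theorems~1--8 of that paper, gives explicit finite-sample-size error
bounds for these methods and their variants, with no smoothness assumption on the kernel.
For SBQ with a search over the whole domain, see also \citet{SKH2020}, and \citet{KS2026}
for faster rates with Sobolev kernels.

\paragraph{Claims and contents.}
The existing proofs depend on the method. Pronzato uses the Frank-Wolfe argument for
probability measures, a separate induction for GM with uniform weights, and, for signed
weights, block matrix inversion followed by a quadratic recurrence. The shortest alternative
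that we know would combine the Frank-Wolfe argument with adaptations of two different proofs
of \citet{BCDD2008}. We show that a single computation (Lemma~\ref{L:step}) is enough.
Theorem~\ref{Th:main} recovers or improves every error bound in Pronzato's Theorems~1--8 for
KH, its weight-optimised variants, GM and both versions of SBQ, and its proof uses no outside
result. The only other bound in those theorems concerns an auxiliary coordinate-descent
algorithm, absent from Pronzato's Table~1, and it is false (Proposition~\ref{P:CD}).

\paragraph{Paper organisation.}
Section~\ref{S:setting} defines the methods. Section~\ref{S:performance} states the bounds and
relates our argument to earlier ones, and Section~\ref{S:random} treats random candidates.
The lemma is proved in Appendix~A and the theorems in Appendix~B. Appendix~C contains the
counterexample, on which nothing else depends.

\section{Maximum Mean Discrepancy and incremental constructions}\label{S:setting}

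\subsection{Maximum Mean Discrepancy (MMD)}

Let $\mu$ be a probability measure on $\SX$ and $K$ a measurable, strictly positive definite
kernel with $K(\xb,\xb)\leq\oK<\infty$ on $\SX$. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$
for the inner product and norm of its reproducing kernel Hilbert space $\SH_K$. A finite signed
measure $\xi$ has potential $P_{K,\xi}=\int K(\xb,\cdot)\,\mathrm{d}\xi(\xb)\in\SH_K$, and
\[
\MMD_K(\mu,\xi)=\|P_{K,\xi}-m\|\,,\quad\mbox{where } m=P_{K,\mu}\,,\quad \|m\|^2\leq\oK\,.
\]

\subsection{Incremental MMD minimisation}\label{S:methods}

Let $\SX_C\subset\SX$ be a set of $C$ candidates. Every method starts from $\xi_0=0$. At
iteration $k$ it picks $\xb_k\in\SX_C$ and forms a measure $\xi_k$ on $\{\xb_1,\ldots,\xb_k\}$,
with potential $f_k$. The measure is obtained either by the update
\begin{equation}\label{update}
\xi_k=(1-\ma_k)\,\xi_{k-1}+\ma_k\,\delta_{\xb_k}\,,\qquad \ma_1=1\,,
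\end{equation}
or by weight optimisation. In \eqref{update} the step size is predefined ($\ma_k=1/k$ or
$\ma_k=2/(k+1)$) or optimal (for $k\geq2$, $\ma_k$ minimises the MMD over $[0,1]$). Weight
optimisation returns the measure on $\{\xb_1,\ldots,\xb_k\}$ with smallest MMD among
(\textit{i}) probability measures, (\textit{ii}) signed measures of mass one, or
(\textit{iii}) all signed measures. The point is chosen by one of two rules, with ties broken
arbitrarily.

\paragraph{Herding rule.} The point $\xb_k$ minimises
$f_{k-1}(\xb)-m(\xb)=\ip{f_{k-1}-m}{K(\xb,\cdot)}$. With \eqref{update} this is KH. With
weight optimisation it is KH with Integrated Weight Optimisation: IWO-(\textit{i}),
IWO-(\textit{ii}) or IWO-(\textit{iii}).

\paragraph{Greedy rule.} The point $\xb_k$ minimises the MMD of the resulting measure $\xi_k$.
With \eqref{update} this is GM. With weight optimisation of type (\textit{ii}) or
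(\textit{iii}) it gives the two versions of SBQ, which we label SBQ-(\textit{ii}) and
SBQ-(\textit{iii}); the second is the standard one.

\subsection{Notation}

The measures $\xi_*^C$ and $\widehat\xi^C$ minimise the MMD on $\SX_C$ among probability
measures and among signed measures of mass one, respectively. The potential $p$ of $\xi_*^C$
lies in the convex hull of $\SA=\{K(\xb,\cdot):\xb\in\SX_C\}$. We set
\[
M_C=\|p-m\|\,,\qquad \Delta(h)=\|h-m\|^2-M_C^2\,,\qquad
\Delta_k=\Delta(f_k)=\MMD_K^2(\mu,\xi_k)-M_C^2\,.
\]
The function $\Delta$ is convex on $\SH_K$ and $\Delta(p)=0$; with signed weights, $\Delta_k$
may be negative. Let $\oK_C=\max_{\xb\in\SX_C}K(\xb,\xb)$, and let $B_C=2\,\oK_C$ if $K\geq0$
and $B_C=4\,\oK_C$ otherwise. Then
\begin{equation}\label{diam}
\|a-b\|^2=\|a\|^2+\|b\|^2-2\ip{a}{b}\leq B_C
\quad\mbox{for $a,b$ in the convex hull of }\SA\cup\{0\}\,.
\end{equation}
Finally, we attach to each method the constant
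\[
c=\begin{cases}
\oK_C & \mbox{for GM, both versions of SBQ, and IWO-(\textit{iii})},\\
B_C & \mbox{for KH, IWO-(\textit{i}) and IWO-(\textit{ii})}.
\end{cases}
\]

\section{Performance analysis of KH, GM and SBQ}\label{S:performance}

\subsection{Error bounds}

The following theorem covers all the methods of Section~\ref{S:methods}; see Appendices~A
and~B for its proof.

\begin{thm}\label{Th:main}
For every $n\geq1$ the following bounds hold.
\begin{enumerate}
\item[(a)] KH and GM with $\ma_k=1/k$ satisfy $\Delta_n\leq c\,H_n/n$, where
$H_n=\sum_{k=1}^n1/k$.
\item[(b)] All the other methods satisfy $\Delta_n\leq 4\,c/(n+3)$.
\item[(c)] IWO-(\textit{iii}) and SBQ-(\textit{iii}) satisfy $\Delta_n\leq4\,\oK/(n-1+t_1)$
for $t_1=16/3$, and also for $t_1=4\,\oK/\MMD_K^2(\mu,\xi_1)$ when this is finite.
\item[(d)] Suppose that $\widehat\xi^C=\xi_*^C$, and let the step sizes in KH and GM be $1/k$
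or optimal. Then GM and SBQ-(\textit{ii}) satisfy $\Delta_n\leq\oK_C/n$, while KH,
IWO-(\textit{i}) and IWO-(\textit{ii}) satisfy $\Delta_n\leq B_C/(n+2)$ for $n\geq2$.
\end{enumerate}
\end{thm}

Table~\ref{Tb:results} compares these bounds with the original ones. No entry in its last
column is larger than the original, because $H_n\leq1+\log n$,
$(n+1)H_n/n\leq H_n+1$, $\oK_C\leq A_C$ and $2\,\oK_C\leq B_C$. For GM and SBQ-(\textit{ii}),
the constant $B_C$ is divided by four (by two if $K\geq0$). Optimising the weights of a KH or
GM measure after the run cannot increase its MMD, so the off-line variants inherit the bounds.

\begin{table}[ht]
\centering\small
\caption{\small Upper bounds on $\Delta_n$. Here $A_C=(\oK_C^{1/2}+\tau)^2$, or $\oK_C+\tau^2$
if $K\geq0$, with $\tau=\int K^{1/2}(\xb,\xb)\,\mathrm{d}\mu(\xb)$, and $t_1$ takes either
value in Theorem~\ref{Th:main}-(c). The bounds $B_C/(n+2)$ are for $n\geq2$; in every case
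$\Delta_1\leq c$.}\label{Tb:results}
\vsp
\begin{tabular}{lllcl}
\toprule
Method & Step size & \citet{P2021} & Theorem there & Theorem~\ref{Th:main}\\
\midrule
KH & $1/k$ & $B_C(2+\log n)/(n+1)$ & 1 & $B_CH_n/n$\\
KH & $2/(k+1)$, optimal & $4B_C/(n+3)$ & 2, 3 & same\\
IWO-(\textit{i}), (\textit{ii}) & & $4B_C/(n+3)$ & 4 & same\\
IWO-(\textit{iii}) & & $4\oK/(n-1+t_1)$ & 4 & same\\
GM & $1/k$ & $A_C(1+\log n)/n$ & 5 & $\oK_CH_n/n$\\
GM & $2/(k+1)$, optimal & $4B_C/(n+3)$ & 6, 7 & $4\oK_C/(n+3)$\\
SBQ-(\textit{ii}) & & $4B_C/(n+3)$ & 8 & $4\oK_C/(n+3)$\\
SBQ-(\textit{iii}) & & $4\oK/(n-1+t_1)$ & 8 & same\\
\midrule
\multicolumn{5}{l}{When $\widehat\xi^C=\xi_*^C$:}\\
KH & $1/k$, optimal & $B_C/n$ & 1, 3 & $B_C/(n+2)$\\
IWO-(\textit{i}) & & $B_C/n$ & 4 & $B_C/(n+2)$\\
IWO-(\textit{ii}) & & $B_C/(n+2)$ & 4 & same\\
GM & $1/k$, optimal & $B_C/n$ & 6, 7 & $\oK_C/n$\\
SBQ-(\textit{ii}) & & $B_C/(n+2)$ & 8 & $\oK_C/n$\\
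\bottomrule
\end{tabular}
\end{table}

\subsection{Relation to earlier proofs}

If the current potential $f$ could move a fraction $\ma$ of the way to $p$, convexity would
bring $\Delta$ down to $(1-\ma)\Delta(f)$ or less. Lemma~\ref{L:step} shows that each method
can imitate this move with one new point, at a cost of at most $c\,\ma^2$.

The ingredients are classical. The resulting recurrence is that of the Frank-Wolfe algorithm
\citep{FW1956,Clarkson2010,Jaggi2013} and of relaxed greedy approximation
\citep{Jones1992,LBW1996}; for KH and IWO-(\textit{i}), our lemma is the usual argument. The
closest work for the other methods is \citet{BCDD2008}. From it we take the idea of selecting
a point after shrinking the current iterate, and the observation that stepwise projection,
which is SBQ-(\textit{iii}), does at least as well as such a step. For normalised
dictionaries, their Theorems~2.3 and~2.4 give bounds of the form $4c/n$ for algorithms with
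unconstrained weights. The former uses a quadratic recurrence and a discussion of signs, the
latter an average over the dictionary. Linearising at a point other than the current iterate
is familiar from accelerated gradient methods \citep{BT2009}, and the direction that we use
for IWO-(\textit{ii}) is of vertex-exchange type; see \citet{LJJ2015}. \citet{LKTJ2017} also
treat positive and signed weights together, but their general sublinear bound involves the
atomic norms of the iterates, over which we have no control here.

Our contribution is the choice of comparison points that makes all cases instances of one
identity. Compared with \citet{P2021}, we need no formula for optimal weights, no matrix
inversion and no reduced kernel, and five inductions are replaced by one, together with two
telescoping sums. Compared with \citet{BCDD2008}, the two proofs become one, which also
respects the constraints on the weights and involves no averaging, no quadratic recurrence and
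no condition on the sign of $\Delta_k$. This last feature is what makes
Section~\ref{S:random} immediate.

\subsection{Coordinate descent}

When $K(\xb,\xb)\equiv1$, the coordinate-descent variant of SBQ, which never revises earlier
weights, is\footnote{This is the algorithm described in Section~5 of \citet{P2021} and analysed
in the proof of Theorem~8 there. The displayed selection rule in that section carries a tilde
on the current measure, which the proof does not use.}
\begin{equation}\label{CD}
f_k=f_{k-1}+\ip{m-f_{k-1}}{a_k}\,a_k\,,\qquad
a_k\in\mathrm{Arg}\max_{a\in\SA}|\ip{m-f_{k-1}}{a}|\,.
\end{equation}
The last clause of Theorem~8 in \citet{P2021} asserts that $\Delta_n\leq4/(n+13/3)$ for
\eqref{CD}. The proof relies on $\ip{f_k-m}{f_k}=0$, which holds after weight optimisation of
type (\textit{iii}) but not for \eqref{CD}. In fact \eqref{CD} is matching pursuit, whose
worst-case rate in Hilbert spaces is known to be slower \citep{LT2003,KlS2025}. Appendix~C
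gives a direct example within the present setting.

\begin{prop}\label{P:CD}
For every $L>0$ there exist a finite set $\SX$, a strictly positive definite kernel with
$K(\xb,\xb)\equiv1$, a set $\SX_C$, a probability measure $\mu$ with $\mu(\SX_C)<1$ and an
integer $n$ such that \eqref{CD} gives $\Delta_n\geq L/n$.
\end{prop}

\section{Random candidate sets}\label{S:random}

Suppose that iteration $k$ searches a set $\SX_C[k]$ of $C$ independent draws from $\mu$, with
ties broken measurably. The sets may all coincide or be drawn afresh at each iteration.

\begin{thm}\label{Th:random}
Parts (a), (b) and (c) of Theorem~\ref{Th:main} hold when every squared MMD, including $M_C^2$,
is replaced by its expectation, and $\oK_C$ is replaced by $\oK$ in the definition of $c$.
Moreover, $\Ex\{M_C^2\}\leq[\int K(\xb,\xb)\,\mathrm{d}\mu(\xb)-\|m\|^2]/C$.
\end{thm}

\section{Conclusions}

The bounds for KH, GM and SBQ have a common cause: each method can imitate a step towards the
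best probability measure on the candidates. Doing so requires either shrinking the current
weights or having already optimised them. Coordinate descent does neither, and the bound fails
for it. Since we credit weight optimisation only with the gain of one trial step, the argument
does not account for the faster convergence of SBQ with smooth kernels.

\appendix

\section*{Appendix A: the error after one iteration}

Call $\ma$ \emph{admissible} at iteration $k$ if $\ma=\ma_k$, when the step sizes are
predefined. For the other methods every $\ma\in[0,1]$ is admissible, except that $\ma=1$ is
required at $k=1$ when the mass is constrained to be one.

\begin{lemma}\label{L:step}
For every method of Section~\ref{S:methods}, every $k\geq1$ and every admissible $\ma$,
\begin{equation}\label{rec}
\Delta_k\leq(1-\ma)\,\Delta_{k-1}+c\,\ma^2\,.
\end{equation}
\end{lemma}

\noindent{\em Proof.}
Put $f=f_{k-1}$ and $q=(1-\ma)f+\ma p$. Define $y$ and $g$ by the table below, where $a\in\SA$
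minimises $\ip{y-m}{a}$. Under the herding rule we take $a=K(\xb_k,\cdot)$, which is such a
minimiser. At $k=1$, where $f=0$, all methods use the first row.
\begin{center}
\begin{tabular}{llll}
\toprule
Method & $y$ & $g-y$ & $g-q$\\
\midrule
GM, SBQ & $(1-\ma)f$ & $\ma a$ & $\ma(a-p)$\\
KH, IWO-(\textit{i}) & $f$ & $\ma(a-f)$ & $\ma(a-p)$\\
IWO-(\textit{ii}) & $f$ & $\ma(a-f_1)$ & $\ma(a-p)+\ma(f-f_1)$\\
IWO-(\textit{iii}) & $f$ & $\ma a$ & $\ma(a-p)+\ma f$\\
\bottomrule
\end{tabular}
\end{center}
In each row, $g$ is the potential of one of the measures among which $\xi_k$ has smallest MMD
(for KH with predefined steps, $g=f_k$). Hence $\Delta_k\leq\Delta(g)$. Also
$\|g-y\|^2\leq c\,\ma^2$, by $\|a\|^2\leq\oK_C$ or by \eqref{diam}; note that
$f_1=K(\xb_1,\cdot)$ in the third row.

Next, $\ip{y-m}{g-q}\leq0$. Indeed, $\ip{y-m}{a-p}\leq0$ because $p$ is in the convex hull of
$\SA$. In the last two rows, $y=f$ is the orthogonal projection of $m$ on an affine subspace
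containing $f_1$, respectively $0$, so the additional term is orthogonal to $y-m$.

The identity
\[
\|g-m\|^2=\|q-m\|^2-\|q-y\|^2+\|g-y\|^2+2\,\ip{y-m}{g-q}\,,
\]
valid for any four points, therefore gives
\begin{equation}\label{sharp}
\Delta_k\leq\Delta(q)-\|q-y\|^2+c\,\ma^2\,,
\end{equation}
and $\Delta(q)\leq(1-\ma)\Delta_{k-1}$ by convexity.
\carre

\begin{rmk}
The algorithms of \citet{P2021} may stop at an iteration $k\geq2$: when the optimal step is
zero, or, for IWO-(\textit{ii}) and (\textit{iii}), when $\ip{f-m}{g-f}\geq0$. In both cases
$\Delta(f)\leq\Delta(g)$ for all $\ma\in[0,1]$, so \eqref{rec} holds with $\xi_k=\xi_{k-1}$.
Dividing by $\ma$ and letting $\ma\to0$ gives $\MMD_K(\mu,\xi_{k-1})\leq M_C$, with equality
for a probability measure. The explicit optimal step of KH in Theorem~3 there is
$\min\{1,\ip{m-f}{a-f}/\|a-f\|^2\}$, the minimiser on $[0,1]$ of the quadratic
$\|f-m+\ma(a-f)\|^2$.
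\fin
\end{rmk}

\section*{Appendix B: proofs}

\noindent{\em Proof of Theorem~\ref{Th:main}.}

(a) With $\ma=1/k$, \eqref{rec} reads $k\Delta_k\leq(k-1)\Delta_{k-1}+c/k$. Sum over
$k\leq n$.

(b) For $t\geq3$ and $\ma=2/(t-1)$ we have
\[
\frac{1-\ma}{t}+\frac{\ma^2}{4}=\frac1{t+1}-\frac{t-3}{t(t+1)(t-1)^2}\leq\frac1{t+1}\,,
\]
so that \eqref{rec} with this $\ma$ yields
\begin{equation}\label{ind}
\Delta_{k-1}\leq\frac{4c}{t}\quad\Longrightarrow\quad\Delta_k\leq\frac{4c}{t+1}\,.
\end{equation}
When $t=3$ we have $\ma=1$ and the premise is not needed. Apply \eqref{ind} with $t=k+2$,
that is, $\ma=2/(k+1)$, for $k=1,\ldots,n$.

(c) Use $\oK$ in place of $c$. As $\Delta_0\leq\|m\|^2\leq\oK$, \eqref{rec} with $\ma=1/2$
gives $\Delta_1\leq3\oK/4$. Also $\Delta_1\leq\MMD_K^2(\mu,\xi_1)\leq\|m\|^2\leq\oK$. Both
values of $t_1$ thus satisfy $t_1\geq4$ and $\Delta_1\leq4\oK/t_1$. Apply \eqref{ind} with
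$t=t_1+k-2$ for $k=2,\ldots,n$.

(d) Here $p$ is the orthogonal projection of $m$ on the affine hull of $\SA$, so
$\Delta(h)=\|h-p\|^2$ on that hull. For $k\geq2$ and $\ma=1/k$ it follows that
$\Delta(q)=(1-\ma)^2\Delta_{k-1}$ and $\|q-f\|^2=\ma^2\Delta_{k-1}$. Under the greedy rule,
\eqref{sharp} gives $k^2\Delta_k\leq(k-1)^2\Delta_{k-1}+\oK_C$; sum, and use
$\Delta_1\leq\oK_C$. Under the herding rule $y=f$, and \eqref{sharp} gives
\[
\Delta_k\leq(1-2/k)\,\Delta_{k-1}+(B_C/4)\,(2/k)^2\,.
\]
This is \eqref{rec} with step $2/k$ and constant $B_C/4$. Apply \eqref{ind} with $t=k+1$ for
$k=2,\ldots,n$.
\carre
\vsp

\noindent{\em Proof of Theorem~\ref{Th:random}.}
Repeat the proof of Lemma~\ref{L:step} with $\SA$, $p$ and $M_C=M_C[k]$ defined from
$\SX_C[k]$, bounding $K(\xb,\xb)$ by $\oK$ at both old and new points. For every realisation,
\[
\MMD_K^2(\mu,\xi_k)\leq(1-\ma)\,\MMD_K^2(\mu,\xi_{k-1})+\ma\,M_C^2[k]+c\,\ma^2\,.
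\]
Since $\Ex\{M_C^2[k]\}$ does not depend on $k$, the numbers
$\Ex\{\MMD_K^2(\mu,\xi_k)\}-\Ex\{M_C^2\}$ satisfy \eqref{rec} for each deterministic admissible
$\ma$, and the proofs of (a)--(c) apply to them. Finally, $M_C$ is at most the norm of the
mean of the $C$ independent centred vectors $K(\xb,\cdot)-m$, each of which has second moment
$\int K(\xb,\xb)\,\mathrm{d}\mu(\xb)-\|m\|^2$.
\carre

\section*{Appendix C: a counterexample for coordinate descent}

\noindent{\em Proof of Proposition~\ref{P:CD}.}
Let $\mg_j=1/(2j)$ and fix $J$ such that $S=\sum_{j=1}^J\mg_j\geq\max\{2,4\sqrt L\}$. Since
$\mg_i^2\leq\mg_i-\mg_{i+1}$,
\begin{equation}\label{tail}
\sum_{i=j}^{J+1}\mg_i^2<\mg_j\,,\qquad j=1,\ldots,J+1\,.
\end{equation}
Let $N$ be a large even integer and $\varepsilon=S/(2N)$. Take unit vectors
$u_1,\ldots,u_{J+1},h_1,\ldots,h_N$ with
\[
\ip{u_j}{h_i}=-\frac1{2N}\,,\qquad \ip{u_j}{u_{J+1}}=(J+1)\,\varepsilon
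\qquad(j\leq J,\ i\leq N)\,,
\]
all other pairs being orthogonal. The distance from this Gram matrix to the identity, in
Frobenius norm, tends to zero as $N\to\infty$. For large $N$ such vectors therefore exist and
are linearly independent, and by \eqref{tail} the vector
$z=\sum_{j=1}^{J+1}\mg_ju_j+\varepsilon\sum_{i=1}^Nh_i$ satisfies $0<\|z\|<1$.
Put $\rho=(1-\|z\|^2)^{1/2}$ and $v_\ell=z+\rho\,e_\ell$, where $e_1,\ldots,e_N$ are
orthonormal and orthogonal to the previous vectors.

Let $\SX$ consist of all the $u_j$, $h_i$ and $v_\ell$, and let $K$ be the inner product.
These are linearly independent unit vectors, so $K$ is strictly positive definite (hence
characteristic), and we identify each point with its potential. Let $\mu$ be uniform on the
$v_\ell$ and $\SX_C=\SX\setminus\{v_N\}$. Then $m=z+w$ with $w=(\rho/N)\sum_\ell e_\ell$, and
the uniform measure on $v_1,\ldots,v_{N-1}$ shows that
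$M_C^2\leq\rho^2/[N(N-1)]\leq\|w\|^2$. We follow the residual $r=m-f_k$ through two phases.

Suppose first that $r=\sum_{i=j}^{J+1}\mg_iu_i+\varepsilon\sum_{i=1}^Nh_i+w$, as is the case
initially with $j=1$. Then $\ip{r}{u_j}=\mg_j$ exactly: for $j\leq J$, the contributions
$\varepsilon/2$ of $u_{J+1}$ and $-\varepsilon/2$ of the $h_i$ cancel. As $N\to\infty$,
$\ip{r}{u_i}$ tends to $0$ for $i<j$ and to $\mg_i$ for $i>j$. The common value of the
$\ip{r}{h_i}$ tends to $0$, and that of the $\ip{r}{v_\ell}$ tends to the sum in \eqref{tail}.
All these limits lie in $[0,\mg_j)$. For large $N$, the first $J+1$ iterations thus remove the
terms $\mg_ju_j$ in order.

From then on $r=\varepsilon\sum_{i\in I}h_i+w$, at first with $I=\{1,\ldots,N\}$. Now
$\ip{r}{h_i}$ equals $\varepsilon$ for $i\in I$ and $0$ otherwise, while
$|\ip{r}{u_j}|\leq\varepsilon/2$. As $\ip{h_i}{z}=\varepsilon-S/(2N)=0$, we also have
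$\ip{r}{v_\ell}=\rho^2/N<\varepsilon$. Each iteration therefore removes one index from $I$, as
long as $I$ is not empty. At $n=J+1+N/2$ we obtain
\[
\Delta_n=\frac N2\,\varepsilon^2+\|w\|^2-M_C^2\geq\frac{S^2}{8N}\geq\frac{S^2}{16\,n}
\geq\frac Ln\,.
\]
\carre

\end{document}
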